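# SHARP MAXIMAL INEQUALITIES FOR U-PROCESSES OVER BESOV BALLS UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case size of a centred U-process of order $m$, and of each term of its Hoeffding decomposition, over stationary sequences in $\mathbb R^d$ with a prescribed strong mixing rate. The kernels range over a ball of $B_p^{s,\infty}(\mathbb R^{md})$ with $s>md/p$, and the observations are bounded if $p>2$. Size is measured in $L_q$, for a range of $q$ containing $[2,\infty)$. The mixing rate is arbitrary, apart from a mild condition in the lower bound when $p=\infty$. A Donsker theorem under summable mixing follows. For Hölder kernels of bounded observations it requires only $s>d/2$, whatever the order $m$.

**2020 AMS Mathematics Subject Classification:** Primary: 60E15; Secondary: 60F17, 62E20.

**Key words and phrases:** Besov space, Hoeffding decomposition, lower bound, negative definite function, strong mixing, U-process.

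## 1. INTRODUCTION

This paper finds the exact order of maximal inequalities for U-processes with smooth kernels and strongly mixing observations. Such inequalities justify replacing a U-process by the leading term of its Hoeffding decomposition. It is therefore useful to know how much dependence, and how little smoothness, they tolerate.

The independent case is treated in Arcones and Giné [1] and the β mixing case in Arcones and Yu [2]. Under strong mixing, Rio [14] used wavelets to study empirical processes over Besov balls. Sancetta [15] extended this approach to U-processes of order $m$. His Theorem 2.1 concerns real observations and kernels in $B_p^{s,\infty}(\mathbb R^m)$ with $p\le2$ and $s>m/p$. Assuming $\alpha_i=O(i^{-m})$, it gives $L_2$ equicontinuity bounds of order $n^{-1/2}$ for the process and $n^{-k/2}$ for its $k$th Hoeffding term.

Much of the later literature deals with a single kernel (e.g. Dehling and Wendler [9], Shen et al. [17], Giraudo [11]) or with empirical processes. In the latter case, Deb and Mukherjee [6] showed that large function classes can retain the independent rate under non-summable β mixing. Dedecker et al. [7] proved a bracketing central limit theorem under geometric strong mixing. We know of no two-sided bound for U-processes under strong mixing.

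We give one for all $p\in[1,\infty]$ and $s>md/p$, with observations in $\mathbb R^d$ (in $[0,1]^d$ if $p>2$). It holds for every mixing rate, except that the lower bound for $p=\infty$ needs a condition met by all summable and all polynomial rates. Three consequences show the gain over [15].

* For $p\le2$, the $L_2$ bound of order $n^{-1/2}$ holds if and only if the mixing rate is summable, for every $m$. Summability also gives the order $n^{-k/2}$ for the $k$th term in $L_{2/k}$.
* For the rate $(i+1)^{-b}$, $b\ne1$, and $q\ge2/k$, the worst-case $L_q$ norm of the supremum of the $k$th term has order $n^{-\min\{k/2,\ s/d-(m-k)/p,\ b/q\}}$, with an extra logarithm in one boundary case.
* For bounded observations and summable mixing, the Donsker theorem holds over Hölder balls with $s>d/2$. For $d=1$, the result of [15] applies to these balls when $s>m/2$ and $\alpha_i=O(i^{-m})$.

Like [15], we expand the kernels in wavelets and express U-statistics through products of partial sums. The main additional tool is a dimension-free comparison between strongly mixing and independent sums, valid for negative definite functions. It takes the place of coupling. The lower bounds come from sequences that hold each value for a random time.

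Section 2 gives the definitions and results. Section 3 contains the proofs.

## 2. SHARP MAXIMAL INEQUALITIES UNDER STRONG MIXING

We write $\|\cdot\|_{q,\mathbb P}$ and $\|\cdot\|_{q,\lambda}$ for the $L_q$ (quasi-)norms under the underlying probability and under Lebesgue measure, and $\|\cdot\|_q$ for the $\ell_q$ norm of an array. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $m,d,s,p,q$. In the corollaries they may also depend on the mixing rate. Put $(n)_k=n!/(n-k)!$.

**2.1. Definition and notation for U-processes.** Let $X=(X_i)_{i\in\mathbb Z}$ be strictly stationary with values in $\mathbb R^d$ and marginal law $\mathbf P$. Let $I_k^n$ be the set of $k$-tuples of distinct elements of $\{1,\dots,n\}$. For a function $g$ of $k$ arguments and a bounded symmetric kernel $f$ of $m$ arguments, set
$$\mathcal U_n^{(k)}(g)=\frac1{(n)_k}\sum_{I_k^n}g(X_{i_1},\dots,X_{i_k}),\qquad \pi_kf(x_1,\dots,x_k)=(\delta_{x_1}-\mathbf P)\cdots(\delta_{x_k}-\mathbf P)\mathbf P^{m-k}f .$$
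Hoeffding's decomposition reads
$$\mathcal U_n^{(m)}(f)-\mathbf P^mf=\sum_{k=1}^m\binom mk\mathcal U_n^{(k)}(\pi_kf).\tag{2.1}$$

**2.2. U-kernels in Besov spaces.** Let $\triangle_h$ be the difference operator with step $h$. For $p\in[1,\infty]$, the space $B_p^{s,\infty}(\mathbb R^{md})$ has the norm
$$\|f\|_{B_p^{s,\infty}}=\|f\|_{p,\lambda}+\sup_{h\ne0}|h|^{-s}\|\triangle_h^{\lfloor s\rfloor+1}f\|_{p,\lambda}.$$
For $p=\infty$ this is the Hölder–Zygmund space. Throughout,
$$\sigma:=s-md/p>0,\qquad \bar p:=p\vee2,\qquad 1/u+1/\bar p=1,$$
so $u\in[1,2]$. Since $\sigma>0$, each kernel has a bounded continuous version, which is the one we use. For $\gamma\in(0,\infty]$, let $\mathfrak B_\gamma$ be the set of symmetric kernels with $\|f\|_{B_p^{s,\infty}}\le1$ and $\|f\|_{\bar p,\lambda}\le\gamma$. We study
$$\Delta=\sup_{f\in\mathfrak B_\gamma}|\mathcal U_n^{(m)}(f)-\mathbf P^mf|,\qquad \Delta_k=\sup_{f\in\mathfrak B_\gamma}|\mathcal U_n^{(k)}(\pi_kf)| .$$
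These are lower semicontinuous functions of the sample, hence measurable.

**2.3. Dependence condition.** The strong mixing coefficient $\alpha_i$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by $(X_l)_{l\le0}$ and $B$ determined by $(X_l)_{l\ge i}$. A *mixing rate* is any sequence $1=a_0\ge a_1\ge\dots\ge0$. Let $\mathcal M(a)$ be the class of stationary sequences with $\alpha_i\le a_i$ for all $i\ge1$. **When $p>2$, members of $\mathcal M(a)$ are also required to take values in $[0,1]^d$.**

For the lower bound at $p=\infty$ only, we assume that for some finite $C_a$,
$$\sum_{i>l}\frac{a_{i-1}}i\le\frac{C_a}l\sum_{i=1}^la_{i-1}\qquad(l=1,2,\dots).\tag{2.2}$$
This holds with $C_a=\sum_ia_i$ if $a$ is summable, and with $C_a=1/b$ if $a_i=(i+1)^{-b}$, $b>0$.

The rate enters the result through
$$\rho_r(N)=\inf_{t>0}\Big(Nt^r+n\sum_{i=1}^na_{i-1}(i\vee t)^{r-2}\Big)^{1/r},\qquad r\ge1,\ N\ge1.\tag{2.3}$$
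For $r\ge2$ this does not depend on $N$:
$$\rho_r(N)^r=n\sum_{i=1}^na_{i-1}i^{r-2}.\tag{2.4}$$

**2.4. Statement of the result.**

**THEOREM 2.1.** *Let $p\in[1,\infty]$, $s>md/p$, $1\le k\le m\le n$ and $u/k\le q<\infty$. Let $a$ be a mixing rate and $\gamma\in(0,\infty]$. Let $J$ be the least nonnegative integer with $2^{-J(\sigma+md/\bar p)}\le\gamma$, and put*
$$\Gamma_k=n^{-k}\sum_{j\ge J}2^{-j\sigma}\big[\rho_u(2^{jd})+\rho_{kq}(1)\big]^k .$$

*(i) We have*
$$\sup_{X\in\mathcal M(a)}\|\Delta_k\|_{q,\mathbb P}\lesssim\Gamma_k,\qquad\text{and, if }q\ge u,\qquad \sup_{X\in\mathcal M(a)}\|\Delta\|_{q,\mathbb P}\lesssim\Gamma_1 .$$

*(ii) If $p<\infty$, both inequalities can be reversed. The same is true for $p=\infty$ under (2.2), with constants depending also on $C_a$.*

**REMARK 2.1.** The sequences attaining the lower bounds may depend on $n$ and $\gamma$. Their β mixing coefficients are also at most $a_i$, so assuming β mixing would not improve the order. For $p=\infty$ without (2.2), the proof gives the lower bounds up to a factor $(1+\log n)^k$.

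For $p\le2$, (2.4) gives $\Gamma_k\asymp n^{-k}2^{-J\sigma}[\rho_2(1)+\rho_{kq}(1)]^k$. This settles when the independent order holds.

**COROLLARY 2.1.** *Let $p\le2$, $s>md/p$ and $kq\ge2$. The bound*
$$\sup_{X\in\mathcal M(a)}\|\Delta_k\|_{q,\mathbb P}\lesssim n^{-k/2}2^{-J\sigma}$$
*holds for all $n$ and $\gamma$ if and only if*
$$\sum_ia_i<\infty\quad(\text{when }kq=2),\qquad \sup_i\,i^{kq/2}a_i<\infty\quad(\text{when }kq>2).$$
*The same statement, with $k=1$, holds for $\Delta$.*

**REMARK 2.2.** For every integer $J'\ge0$ we have $2^{-J\sigma}\le2^{-J'\sigma}+\gamma2^{J'md/\bar p}$. Take $d=1$, $q=2$, and apply Corollary 2.1 to normalized differences $f-g$. This yields the two inequalities of Theorem 2.1 in [15], the first with the centring used in its proof there. The first needs exactly summability. The second needs exactly $a_i=O(i^{-k})$ for $k\ge2$, and summability for $k=1$. For $m=1$, the hypothesis $\alpha_i=O(1/i)$ of [15] must thus be strengthened if the constant is to depend on the sequence only through its rate.

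**COROLLARY 2.2.** *Let $p\in[1,\infty]$, $s>md/p$, $kq\ge2$, $\gamma=\infty$ and $a_i=(i+1)^{-b}$ with $b>0$, $b\ne1$. Then*
$$\sup_{X\in\mathcal M(a)}\|\Delta_k\|_{q,\mathbb P}\asymp n^{-\vartheta},\qquad \vartheta=\min\Big\{\frac k2,\ \frac\sigma d+\frac kp,\ \frac bq\Big\},$$
*except when $\vartheta=k/2=\sigma/d+k/p$, where the order is $n^{-k/2}(1+\log n)$. The same statement, with $k=1$, holds for $\Delta$.*

When the middle exponent is the smallest, dependence has no effect on the order, even for $b<1$. This is the counterpart for strongly mixing U-processes of the effect found in [6].

**2.5. Application: Donsker theorem for U-processes.** Put $\delta=d(1/2-1/\bar p)$, which is zero for $p\le2$.

**COROLLARY 2.3.** *Let $X\in\mathcal M(a)$ with $\sum_ia_i<\infty$.*

*(i) If $\sigma>k\delta$, then $\big(n^{k/2}\mathcal U_n^{(k)}(\pi_kf)\big)_f$ converges weakly in $\ell^\infty(\mathfrak B_\infty)$ to a tight limit.*

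*(ii) If $\sigma>\delta$, then $\sqrt n\big(\mathcal U_n^{(m)}(f)-\mathbf P^mf\big)_f$ converges weakly in $\ell^\infty(\mathfrak B_\infty)$ to a tight centred Gaussian process with covariance*
$$m^2\sum_{i\in\mathbb Z}\operatorname{Cov}\big(\pi_1f(X_0),\pi_1g(X_i)\big).$$

For $p=\infty$, the condition in (ii) is $s>d/2$. Unlike Corollary 2.1 of [15], the statement covers the whole ball, without a total boundedness assumption. The case $m=1$ is essentially due to Rio [14], Chapter 8.

## 3. PROOF

We first record the wavelet facts we need (Meyer [13], Chapters 2, 3 and 6). Let $\psi^0,\psi^1$ be compactly supported orthonormal father and mother wavelets on $\mathbb R$, of regularity greater than $s$. For $\theta=(e,l)\in\Theta:=\{0,1\}^d\times\mathbb Z^d$, put
$$\psi_{j\theta}(x)=\prod_{i=1}^d\psi^{e_i}(2^jx_i-l_i).$$
For $\boldsymbol\theta\in\Theta^m$, put $\psi_{j\boldsymbol\theta}=\psi_{j\theta_1}\otimes\dots\otimes\psi_{j\theta_m}$. An index is a *mother index* if at least one factor $\psi^1$ occurs. Compact support gives $\sum_\theta|\psi_{j\theta}(x)|\lesssim1$, uniformly in $j$ and $x$.

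Every $f\in B_p^{s,\infty}(\mathbb R^{md})$ has the expansion
$$f=\sum_{j\ge J}\sum_{\boldsymbol\theta}c_{j\boldsymbol\theta}\psi_{j\boldsymbol\theta}.\tag{3.1}$$
Here $c_{j\boldsymbol\theta}=2^{jmd}\int f\psi_{j\boldsymbol\theta}$ if $j=J$ or $\boldsymbol\theta$ is a mother index, and $c_{j\boldsymbol\theta}=0$ otherwise. For $r\in[1,\infty]$,
$$\|c_J\|_r\lesssim2^{Jmd/r}\|f\|_{r,\lambda},\qquad \|c_j\|_p\lesssim2^{-j\sigma}\|f\|_{B_p^{s,\infty}}\quad(j>J).\tag{3.2}$$
In particular, the series over $j$ converges uniformly. Conversely, any series (3.1) involving only mother indices satisfies
$$\|f\|_{B_p^{s,\infty}}\lesssim\sup_j2^{j\sigma}\|c_j\|_p,\qquad \|f\|_{r,\lambda}\lesssim\sum_j2^{-jmd/r}\|c_j\|_r.\tag{3.3}$$

Define
$$\mu_j=(\mathbf P\psi_{j\theta})_{\theta\in\Theta},\qquad \xi_j(x)=(\psi_{j\theta}(x))_{\theta\in\Theta}-\mu_j,\qquad Y_j=\Big\|\sum_{i=1}^n\xi_j(X_i)\Big\|_u .$$
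Both $\mu_j$ and $\xi_j(x)$ are uniformly bounded in $\ell_1$. For observations in $[0,1]^d$, only $O(2^{jd})$ coordinates of $\xi_j(X_i)$ are not identically zero.

Note also that $\rho_r(N)$ is nondecreasing in $n$ and $N$, and $\rho_r(CN)\le C\rho_r(N)$ for $C\ge1$. Keeping only the term $i=1$ of the sum in (2.3) gives $\rho_r(1)\ge1$ and $\rho_u(1)\ge\sqrt n$.

Lemma 3.1 reduces the upper bounds to the variables $Y_j$, and Lemmata 3.2–3.4 control these. Lemmata 3.5 and 3.6 provide the sequences and kernels for the lower bounds.

**LEMMA 3.1.** *Let $y_1,\dots,y_n$ be vectors with $\|y_i\|_u\lesssim1$. Put $S=\sum_iy_i$ and $T=\sum_{I_k^n}y_{i_1}\otimes\dots\otimes y_{i_k}$. Then*
$$\|T\|_u+n^{k/2}\asymp\|S\|_u^k+n^{k/2}.\tag{3.4}$$
*Moreover,*
$$\Delta_k\lesssim n^{-k}\sum_{j\ge J}2^{-j\sigma}(Y_j+\sqrt n)^k,\qquad \Delta\lesssim n^{-1}\sum_{j\ge J}2^{-j\sigma}(Y_j+\sqrt n).\tag{3.5}$$

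*Proof of Lemma 3.1.* Möbius inversion over the partitions $\Pi$ of $\{1,\dots,k\}$ gives
$$T=\sum_\Pi\ \bigotimes_{B\in\Pi}\Big[(-1)^{|B|-1}(|B|-1)!\sum_{i=1}^ny_i^{\otimes B}\Big],\tag{3.6}$$
where the factor indexed by $B$ occupies the tensor positions in $B$. The $\ell_u$ norm of a tensor product is the product of the norms. A singleton block contributes $\|S\|_u$ and any other block contributes $O(n)$. By Young's inequality,
$$\|T-S^{\otimes k}\|_u\le C\sum_{0\le l\le k-2}\|S\|_u^l\,n^{(k-l)/2}\le\tfrac12\|S\|_u^k+C'n^{k/2},$$
which proves (3.4).

Let $T_j$ be the tensor $T$ built from $y_i=\xi_j(X_i)$. By (3.1),
$$(n)_k\,\mathcal U_n^{(k)}(\pi_kf)=\sum_{j\ge J}\big\langle c_j,\,T_j\otimes\mu_j^{\otimes(m-k)}\big\rangle.\tag{3.7}$$
For $f\in\mathfrak B_\gamma$, (3.2) gives $\|c_j\|_{\bar p}\lesssim2^{-j\sigma}$ for all $j\ge J$. To see this at $j=J$, take $r=p$ if $J=0$. If $J>0$, take $r=\bar p$ and use the minimality of $J$. Hölder's inequality and (3.4) now give the first bound in (3.5). The second follows from (2.1), because $Y_j+\sqrt n\lesssim n$. ∎

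In the next three lemmata, $X$ is stationary with $\alpha_i\le a_i$, and $\xi:\mathbb R^d\to\mathbb R^N$ is measurable with $\mathbf P\xi=0$ and $\|\xi(x)\|_1\le1$. We write $S_l=\sum_{i=1}^l\xi(X_i)$, and $S_n^*$ for a sum of $n$ independent copies of $\xi(X_0)$.

We use a known covariance inequality (cf. Dehling and Philipp [8]). If $V,W$ are bounded, take values in a separable real Hilbert space, and are functions of $(X_l)_{l\le0}$ and $(X_l)_{l\ge i}$ respectively, then
$$|\operatorname{Cov}(V,W)|:=|\mathbb E\langle V,W\rangle-\langle\mathbb EV,\mathbb EW\rangle|\le4K_G\,\alpha_i\,\sup\|V\|\,\sup\|W\|.\tag{3.8}$$
Here $K_G$ is Grothendieck's constant. Indeed, for simple $V,W$, the matrix $\mathbb P(V=v,W=w)-\mathbb P(V=v)\mathbb P(W=w)$ defines a bilinear form bounded by $4\alpha_i$ on sign vectors, so Grothendieck's inequality applies. The general case follows by approximation.

The next lemma concerns negative definite functions, in the form given by Schoenberg [16].

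**LEMMA 3.2.** *Suppose $H(x-y)=\|\Phi(x)-\Phi(y)\|^2$ for a continuous map $\Phi$ from $\mathbb R^N$ into a separable Hilbert space. Suppose $H(x)\le h(\|x\|_1)$, where $h(0)=0$, $h(x)/x$ is nondecreasing and $h(x)/x^2$ is nonincreasing. Then, for an absolute constant $C$,*
$$|\mathbb EH(S_n)-\mathbb EH(S_n^*)|\le Cn\sum_{i=1}^{n-1}a_i\frac{h(i)}{i^2}.$$

*Proof of Lemma 3.2.* *One cut.* Let $A$ and $B$ be the sums of $\xi(X_i)$ over two adjacent intervals, each of length at most $2^w$. Let $B^*$ be a copy of $B$ independent of $A$. For fixed $z\in\mathbb R^N$, expanding the square gives
$$\mathbb EH(z+A+B)-\mathbb EH(z+A+B^*)=-2\operatorname{Cov}\big(\Phi(z+A),\Phi(-B)\big).$$
Number the points of each interval $1,2,\dots$, starting at the cut between them. Let $A_b$ and $B_b$ be the sums over points numbered at least $2^b$. Then
$$\Phi(z+A)=\Phi(z)+\sum_{b=0}^wD_b,\qquad \Phi(-B)=\Phi(0)+\sum_{c=0}^wD'_c,$$
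where $D_b=\Phi(z+A_b)-\Phi(z+A_{b+1})$ and $D'_c=\Phi(-B_c)-\Phi(-B_{c+1})$.

We have $\|D_b\|^2=H(A_b-A_{b+1})\le h(2^b)$, and similarly $\|D'_c\|^2\le h(2^c)$. The observations determining $D_b$ and $D'_c$ are at least $2^b+2^c-1\ge2^{b\vee c}$ apart. Also $h(2^c)\le2^{c-b}h(2^b)$ for $c\le b$. Hence (3.8) gives, uniformly in $z$,
$$|\mathbb EH(z+A+B)-\mathbb EH(z+A+B^*)|\lesssim\sum_{b,c\le w}a_{2^{b\vee c}}\sqrt{h(2^b)h(2^c)}\lesssim\sum_{b\le w}a_{2^b}h(2^b).\tag{3.9}$$

*All cuts.* Divide $\{1,\dots,n\}$ into consecutive blocks of length $2^w$, the last possibly shorter. Let $S^{[w]}$ be a sum of independent copies of the block sums. It has the law of $S_n^*$ if $w=0$, and that of $S_n$ if $2^w\ge n$.

To pass from $S^{[w+1]}$ to $S^{[w]}$, we cut at most $n2^{-w}$ blocks. Cut them one at a time, and apply (3.9) conditionally on the sum $z$ of the other blocks. The total change in expectation is at most a constant times
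$$\sum_{2^w<n}n2^{-w}\sum_{b\le w}a_{2^b}h(2^b)\le2n\sum_{2^b<n}2^{-b}a_{2^b}h(2^b)\le4n\sum_{i<n}a_i\frac{h(i)}{i^2}.$$
The last step uses the monotonicity of $a_ih(i)/i^2$. ∎

**LEMMA 3.3.** *We have $\mathbb E\|S_n\|_u^u\lesssim\rho_u(N)^u$. For $u=2$ this also holds with countably many coordinates.*

*Proof of Lemma 3.3.* For $u=2$, expand the square and use (3.8). For $u<2$, fix $t>0$ and put
$$h(x)=x^2(x\vee t)^{u-2},\qquad H(x)=\sum_{l=1}^N\int_0^{1/t}\big(1-\cos(yx_l)\big)y^{-1-u}\,dy .$$
This $H$ has the form required in Lemma 3.2. Take $\Phi(x)=2^{-1/2}(e^{\mathrm iyx_l}-1)_{l\le N}$ in the sum of $N$ copies of $L_2((0,1/t),y^{-1-u}dy)$, viewed as a real Hilbert space.

A change of variable shows that $H(x)\asymp\sum_lh(|x_l|)$. The function $h$ has the required monotonicity properties. In particular it is superadditive, so $H(x)\lesssim h(\|x\|_1)$.

Next, $h(x)\le\min(t^{u-2}x^2,x^u)$. Independent centred real variables satisfy $\mathbb E|\sum_i\eta_i|^r\le2\sum_i\mathbb E|\eta_i|^r$ for $1\le r\le2$ (von Bahr and Esseen [3]). Using $r=2$ and $r=u$ in each coordinate gives $\mathbb EH(S_n^*)\lesssim n(1\vee t)^{u-2}$. Since $|x|^u\le t^u+h(|x|)$, Lemma 3.2 yields
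$$\mathbb E\|S_n\|_u^u\lesssim Nt^u+n(1\vee t)^{u-2}+n\sum_{i<n}a_i(i\vee t)^{u-2}.$$
Take the infimum over $t$. ∎

Higher moments add a term that is free of $N$. The next proof combines the blocking argument behind Bücher's Ottaviani inequality ([5], Lemma 3) with the iteration of Hoffmann-Jørgensen [12]. The resulting tail bound is a vector analogue of the Fuk–Nagaev inequality in Rio [14], Chapter 6.

**LEMMA 3.4.** *Let $r,r'\in[1,\infty)$. On an extension of the probability space, $\|S_n\|_u\le Y'+Y''$, where $Y',Y''\ge0$ and*
$$\|Y'\|_{r',\mathbb P}\lesssim\rho_u(N),\qquad \|Y''\|_{r,\mathbb P}\lesssim\rho_r(1).$$
*The constants depend on $u,r,r'$. For $u=2$, countably many coordinates are allowed.*

*Proof of Lemma 3.4.* Fix an integer $x\in[1,n]$ and put
$$M=\max_{l\le n}\|S_l\|_u,\qquad \varepsilon=\max_{l\le n}\mathbb P(\|S_l\|_u>x),\qquad g(x)=na_x/x .$$
Given $y\ge0$, let $E_b$ be the event that $M>y$ and the first $l$ with $\|S_l\|_u>y$ lies in $((b-1)x,bx]$. There are at most $2n/x$ such events. Put $l_b=n\wedge(b+1)x$. Observations after $l_b$ and up to $n$ are more than $x$ steps away from those determining $E_b$.

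On $E_b$ we have $M\le y+2x+\max_{l_b\le l\le n}\|S_l-S_{l_b}\|_u$. Mixing and stationarity therefore give
$$\mathbb P(M>y+6x)\le\mathbb P(M>y)\,\mathbb P(M>4x)+2g(x).$$
For $y=4x$, we have $\|S_{l_b}\|_u>2x$ on $E_b$. So either $\|S_n\|_u>x$ or $\|S_n-S_{l_b}\|_u>x$, and in the same way
$$\mathbb P(M>4x)\le2\varepsilon+2g(x).$$
Thus $\mathbb P(M>y+6x)\le2\varepsilon\,\mathbb P(M>y)+4g(x)$ for all $y\ge0$. Lemma 3.3 gives $2\varepsilon\le C\rho_u(N)/x$. Iterating $K=\lceil2r'\rceil$ times, we obtain
$$\mathbb P(M>6Kx)\le\big(C\rho_u(N)/x\big)^K+4Kg(x),$$
which is trivial if $2\varepsilon>1$. Since $M\le n$, it also holds for $x>n$ with $g(x):=0$.

For $v\in(0,1)$, let $G(v)$ be the least positive integer $x$ with $8Kg(x)\le v$. The last display shows that
$$Q(v):=\inf\{y:\mathbb P(\|S_n\|_u>y)\le v\}\le C'\big(\rho_u(N)v^{-1/K}+G(v)\big).$$
On an extended space, $\|S_n\|_u=Q(V)$ with $V$ uniform on $(0,1)$. Take $Y'=C'\rho_u(N)V^{-1/K}$ and $Y''=C'G(V)$. The bound on $Y'$ is immediate. For every $t>0$,
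$$\mathbb EG(V)^r\lesssim1+\sum_{x=1}^nx^{r-1}\min(1,g(x))\le1+t^r+n\sum_{t<x\le n}a_xx^{r-2}.$$
Hence $\mathbb EG(V)^r\lesssim\rho_r(1)^r$. ∎

Sequences that stay at one value for a random time are a classical source of lower bounds under mixing (cf. Berbee [4], Doukhan et al. [10]). We use a discrete version of Matheron's dead leaves model, which can be fitted to any rate.

**LEMMA 3.5.** *Given $a$, $n$ and a law $\mathbf P$, there is a stationary sequence with marginal $\mathbf P$ and $\alpha_i\le a_i$ that has the following property. Let $\chi$ be bounded, with $\mathbf P\chi=0$ and $\mathbf P(|\chi|\ge c_0)\ge c_0/N$ for some $c_0>0$ and $N\ge1$. Then, for $r>1$,*
$$N\,\mathbb E\Big|\sum_{i=1}^n\chi(X_i)\Big|^r\gtrsim\rho_r(N)^r,$$
*with a constant depending on $r$ and $c_0$. Under (2.2) this also holds for $r=1$, with a constant depending on $c_0$ and $C_a$.*

*Proof of Lemma 3.5.* *Construction.* Let $R\in\{1,\dots,n\}$ satisfy $\mathbb P(R>i)=a_i$ for $0\le i<n$. Let $L$ satisfy $\mathbb P(L=l)=\mathbb P(R=l)/(4l)$ for $2\le l\le n$, with the remaining mass, at least $7/8$, placed at $1$. Take mutually independent copies $L_v$ of $L$ and variables $Z_v$ with law $\mathbf P$, for $v\in\mathbb Z$. Define
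$$\kappa(i)=\min\{v\le i:v+L_v>i\},\qquad X_i=Z_{\kappa(i)} .$$
This sequence is stationary with marginal $\mathbf P$. For $i\ge1$,
$$\mathbb P(\kappa(i)\le0)\le\sum_{l\ge i}\mathbb P(L>l)\le\mathbb E[L1_{L>i}]\le a_i/4 .$$
If $\kappa(i)\ge1$, then $(X_l)_{l\ge i}$ coincides with the sequence constructed from the indices $v\ge1$ alone. The latter is independent of $(X_l)_{l\le0}$. So both the strong and the β mixing coefficients at lag $i$ are at most $a_i/2$.

*Reduction to a sum of squares.* The event $A_v=\{\kappa(v)=v\}$ depends only on $(L_w)_{w<v}$ and has probability at least $3/4$. On $A_v$, with $1\le v\le\lceil n/2\rceil$, we have $\kappa(i)=v$ for at least $L_v/2$ indices $i\in[1,n]$. Put
$$\eta_v=1_{|\chi(Z_v)|\ge c_0},\qquad W=\sum_{v=1}^{\lceil n/2\rceil}L_v^2\eta_v1_{A_v}.$$
The Marcinkiewicz–Zygmund inequality, applied conditionally on $(L_v)$, gives $\mathbb E|\sum_i\chi(X_i)|^r\gtrsim\mathbb EW^{r/2}$. We claim that, for some $t>0$,
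$$N\,\mathbb EW^{r/2}\gtrsim Nt^r+n\,\mathbb E\big[R(R\vee t)^{r-2}\big].\tag{3.10}$$

For $r\ge2$, superadditivity gives $N\,\mathbb EW^{r/2}\gtrsim n\,\mathbb EL^r\gtrsim n\,\mathbb ER^{r-1}$. So (3.10) holds for small $t$.

For $r<2$, define $t$ by $t^r=8\,\mathbb EW^{r/2}$. Let $W_v$ be obtained from $W$ by omitting the $v$th term and replacing $L_v$ by $1$. Then $W_v$ is independent of $(L_v,\eta_v)$. The replacement can only enlarge the events $A_w$, so $W\le L_v^2+W_v$. Also $W_v\le W$ on $\{L_v=1\}$, whence
$$\mathbb P(W_v>t^2)\le\frac{\mathbb P(W>t^2)}{\mathbb P(L=1)}\le\frac17 .$$
The event $A_v\cap\{W_v\le t^2\}$ thus has probability at least $1/2$, and it is independent of $(L_v,\eta_v)$. Since $r/2-1<0$,
$$\frac{t^r}8=\sum_v\mathbb E\big[L_v^2\eta_v1_{A_v}W^{r/2-1};\,W>0\big]\gtrsim\frac nN\,\mathbb E\big[L^2(L\vee t)^{r-2}\big]\ge\frac n{4N}\,\mathbb E\big[R(R\vee t)^{r-2}\big].$$
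This proves (3.10).

*Comparison with (2.3).* For $r>1$,
$$\sum_{i=1}^na_{i-1}(i\vee t)^{r-2}=\mathbb E\sum_{i=1}^R(i\vee t)^{r-2}\lesssim\mathbb E\big[R(R\vee t)^{r-2}\big].$$
For $r=1$, this inequality always holds with an extra factor $1+\log n$. To remove that factor under (2.2), we may assume $t\ge1$. The right-hand side is then $t^{-1}\mathbb E(R\wedge t)\ge t^{-1}\sum_{i\le t\wedge n}a_{i-1}$. This bounds the terms with $i\le t$. If $t<n$, condition (2.2) with $l=\lfloor t\rfloor$ bounds the others. ∎

We now choose test kernels. Let $F=[1/2,1]^d$. The integer translates of $\psi^0$ sum to one, so there is an index $\theta_0=(0,l_0)$ with $\varphi_0:=\psi_{j\theta_0}(0)\ne0$. This value does not depend on $j$.

Fix $j_0$ so large that, for $j\ge j_0$, $\psi_{j\theta_0}$ vanishes on $F$ and the number of mother wavelets $\psi_{j\theta}$ supported in $F$ is of order $2^{jd}$. Put $J'=J\vee j_0$. Let $D$ denote either of the suprema in Theorem 2.1(i), with $k=1$ in the case of $\Delta$.

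**LEMMA 3.6.** *Let $X\in\mathcal M(a)$ satisfy $\mathbf P\{0\}=\mathbf P(F)=1/2$. For $j\ge J'$, let $\Theta_j$ be a possibly empty set of mother indices such that $\psi_{j\theta}$ is supported in $F$ and $\mathbf P\psi_{j\theta}=0$. Let $\tilde T_j$ be the restriction of $T_j$ to $\Theta_j^k$, and let $p'$ be conjugate to $p$. Then*
$$\Big\|\sum_{j\ge J'}2^{-j\sigma}\|\tilde T_j\|_{p'}\Big\|_{q,\mathbb P}\lesssim n^kD .$$

*Proof of Lemma 3.6.* Take arrays $c_j$ on $\Theta_j^k$ with $\|c_j\|_p\le2^{-j\sigma}$. Let $f$ be the symmetrization of
$$\sum_{j\ge J'}\sum_{\boldsymbol\theta\in\Theta_j^k}c_{j\boldsymbol\theta}\,\psi_{j\theta_1}\otimes\dots\otimes\psi_{j\theta_k}\otimes\psi_{j\theta_0}^{\otimes(m-k)} .$$
By (3.3) and the definition of $J$, a fixed positive multiple of $f$ belongs to $\mathfrak B_\gamma$. A term vanishes whenever one of its mother factors is integrated against $\mathbf P$. Therefore
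$$(n)_k\,\mathcal U_n^{(k)}(\pi_kf)=\binom mk^{-1}(\varphi_0/2)^{m-k}\sum_{j\ge J'}\langle c_j,\tilde T_j\rangle .$$
Taking the supremum over $(c_j)$ proves the lemma for $\Delta_k$.

For $\Delta$, take $k=1$ and $g=\sum_{j,\theta}c_{j\theta}\psi_{j\theta}$. Put $X'_i=\epsilon_iX_i$, where the $\epsilon_i$ are i.i.d., uniform on $\{0,1\}$ and independent of $X$. Conditioning on $(\epsilon_i)$ shows that $X'\in\mathcal M(a)$. The kernel $f$ integrates to zero under the $m$-fold product of the new marginal. Its U-statistic based on $X'$ equals
$$\frac{\varphi_0^{m-1}}{(n)_m}\sum_{i=1}^n\epsilon_i\,g(X_i)\,\nu,$$
where $\nu$ counts the $(m-1)$-tuples of distinct indices in $[1,n]$ at which $X'$ vanishes.

Given $X$, the expectation of $\epsilon_i\nu$ is the same for all $i$ with $X_i\ne0$, and is at least $2^{-m}(n-1)_{m-1}$. Since $g(0)=0$, the supremum $\Delta'$ computed from $X'$ satisfies
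$$\mathbb E(\Delta'\mid X)\gtrsim\frac1n\sup_{(c_j)}\Big|\sum_{i=1}^ng(X_i)\Big|=\frac1n\sum_{j\ge J'}2^{-j\sigma}\|\tilde T_j\|_{p'} .$$
Here $q\ge1$, so Jensen's inequality completes the proof. ∎

*Proof of Theorem 2.1.* *Upper bounds.* Apply Lemma 3.4 to a fixed multiple of $\xi_j$, with $r=kq$ and $r'=4k(q\vee1)$. This gives
$$Y_j\le Y'_j+Y''_j,\qquad \|Y'_j\|_{r',\mathbb P}\lesssim\rho_u(2^{jd}),\qquad \|Y''_j\|_{kq,\mathbb P}\lesssim\rho_{kq}(1).\tag{3.11}$$
The triangle inequality in $L_{q\vee1}$ yields
$$\Big\|\sum_{j\ge J}2^{-j\sigma}(Y'_j)^k\Big\|_{q,\mathbb P}\lesssim\sum_{j\ge J}2^{-j\sigma}\rho_u(2^{jd})^k .$$
Subadditivity of $\|\cdot\|_{q,\mathbb P}^{q\wedge1}$ and summation of a geometric series yield
$$\Big\|\sum_{j\ge J}2^{-j\sigma}(Y''_j)^k\Big\|_{q,\mathbb P}\lesssim2^{-J\sigma}\rho_{kq}(1)^k .$$
Since $\sqrt n\le\rho_u(1)$, part (i) follows from (3.5).

*Lower bounds from one level.* Take one mother wavelet $\chi=\psi_{J'\theta}$ supported in $F$. Let $\Theta_{J'}=\{\theta\}$ and leave the other sets $\Theta_j$ empty. The function $\chi$ is continuous with zero integral, so it takes values $\pm c_0$ at points $y_\pm\in F$, for a fixed small $c_0>0$. Let
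$$\mathbf P=\tfrac12\delta_0+\tfrac14\delta_{y_+}+\tfrac14\delta_{y_-}.$$

For i.i.d. observations, $\mathbb E\tilde T_{J'}^2=k!\,(n)_k(c_0^2/2)^k$. Also $\|\tilde T_{J'}\|_{4,\mathbb P}\lesssim n^{k/2}$, by (3.4) and Khintchine's inequality. The Paley–Zygmund inequality gives $\|\tilde T_{J'}\|_{q,\mathbb P}\gtrsim n^{k/2}$. Hence $2^{-J\sigma}n^{k/2}\lesssim n^kD$, by Lemma 3.6.

Now consider any configuration in Lemma 3.6 in which either $p>2$ or each $\Theta_j$ has at most one element. Then $\|\tilde T_j\|_{p'}=\|\tilde T_j\|_u$. The preceding bound and (3.4) give
$$\Big\|\sum_{j\ge J'}2^{-j\sigma}\tilde Y_j^k\Big\|_{q,\mathbb P}\lesssim n^kD,\qquad \tilde Y_j:=\Big\|\Big(\sum_{i=1}^n\psi_{j\theta}(X_i)\Big)_{\theta\in\Theta_j}\Big\|_u .\tag{3.12}$$
Keep the three-point law, and use the sequence of Lemma 3.5 with $N=1$, first for $r=u$ and then for $r=kq$. Since $kq\ge u$, (3.12) gives
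$$2^{-J\sigma}\big[\rho_u(1)+\rho_{kq}(1)\big]^k\lesssim n^kD.\tag{3.13}$$
For $p\le2$, $\rho_u(N)$ does not depend on $N$, so (ii) is proved.

*Lower bounds from all levels.* Let $p>2$. Let $\mathbf P$ be the equal mixture of $\delta_0$ and the uniform law on $F$, and take the sequence of Lemma 3.5. Let $\Theta_j$ consist of all mother indices whose wavelets are supported in $F$. Lemma 3.5 applies to each of these wavelets with $N=2^{jd}$ and $r=u$. Summing over $\Theta_j$ gives $\rho_u(2^{jd})\lesssim\|\tilde Y_j\|_{u,\mathbb P}$.

Since $\tilde Y_j\le Y_j$, (3.11) and interpolation between $L_1$ and $L_4$ give
$$\rho_u(2^{jd})\lesssim\|\tilde Y_j\wedge Y'_j\|_{2,\mathbb P}+\|Y''_j\|_{kq,\mathbb P}\lesssim(\mathbb E\tilde Y_j)^{1/3}\rho_u(2^{jd})^{2/3}+\rho_{kq}(1).$$
By Young's inequality, $\rho_u(2^{jd})\lesssim\mathbb E\tilde Y_j+\rho_{kq}(1)$. Convexity of the weighted $\ell_k$ norm, together with $kq\ge1$, gives
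$$\sum_{j\ge J'}2^{-j\sigma}(\mathbb E\tilde Y_j)^k\le\Big[\mathbb E\Big(\sum_{j\ge J'}2^{-j\sigma}\tilde Y_j^k\Big)^{1/k}\Big]^k\le\Big\|\sum_{j\ge J'}2^{-j\sigma}\tilde Y_j^k\Big\|_{q,\mathbb P}.$$
Thus (3.12) and (3.13) bound the part of $\Gamma_k$ with $j\ge J'$ by a constant times $D$. There are at most $j_0$ other terms, and each is at most a constant times the term $j=J'$. ∎

*Proof of Corollary 2.1.* Put $r=kq$. By Theorem 2.1, the bound holds if and only if $\rho_2(1)+\rho_r(1)=O(\sqrt n)$. For $r=2$ this is summability, by (2.4). For $r>2$, monotonicity gives $\rho_r(1)^r\gtrsim a_{n-1}n^r$, so $a_i=O(i^{-r/2})$ is necessary. By (2.4) it is also sufficient. ∎

*Proof of Corollary 2.2.* From (2.4) and $b\ne1$,
$$n^{-b/q}\lesssim\big(\rho_{kq}(1)/n\big)^k\lesssim n^{-b/q}+n^{-k/2}.$$
As $\rho_u(1)\ge\sqrt n$, we get $\Gamma_k\asymp A+n^{-b/q}$, where $A=\sum_{j\ge0}2^{-j\sigma}(\rho_u(2^{jd})/n)^k$. Put $b'=b\wedge1$.

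If $p\le2$, then $A\asymp n^{-kb'/2}$. The claim follows since $b/q\le kb/2$ and $\sigma/d+k/p>k/2$.

If $p>2$ and $b\le u-1$, letting $t\to0$ in (2.3) gives $\rho_u(N)^u\lesssim n^{u-b}(1+\log n)$. Since $u<kq$, we have $A\lesssim n^{-b/q}$. Here $b\le1/(p-1)\le2/p$, so $\vartheta=b/q$.

If $p>2$ and $b>u-1$, then $\sum_{i\le n}i^{-b}(i\vee t)^{u-2}\asymp t^{u-1-b'}$ for $1\le t\le n$. The infimum in (2.3) is attained, up to constants, at $t=(n/N)^{1/(1+b')}$ if $N\le n$, and as $t\to0$ otherwise. With $\omega=b'/(1+b')$, this gives
$$\rho_u(N)/n\asymp n^{-\omega}(N\wedge n)^{\omega-1/p}.$$
So $A\asymp n^{-\min(k\omega,\ \sigma/d+k/p)}$, with an extra factor $1+\log n$ when the two exponents agree. For $b>1$ we have $\omega=1/2$. For $b<1$ we have $k\omega>b/q$, so $n^{-k\omega}(1+\log n)$ is absorbed by $n^{-b/q}$. ∎

*Proof of Corollary 2.3.* Here $J=0$. Taking $t=(n2^{-jd})^{1/2}$ in (2.3), Lemma 3.3 gives
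$$\mathbb EY_j\lesssim\sqrt n\,2^{j\delta}.\tag{3.14}$$

(i) Let $G_n(f)=n^{k/2}\mathcal U_n^{(k)}(\pi_kf)$. For an integer $h$, form $\xi_j^h$ by setting to zero the coordinates of $\xi_j$ with $|l|>h$, and put $\xi_j^h=0$ for $j>h$. Let $T_j^h$ be the corresponding tensor. Define $G_n^h$ by replacing $T_j$ with $T_j^h$ in (3.7).

Up to a factor tending to one, $G_n^h$ is a fixed linear image of the finite-dimensional vector $(n^{-k/2}T_j^h)_{j\le h}$. This vector converges in law by (3.6), once each block is normalized by $n^{-|B|/2}$. Singleton blocks converge jointly by the central limit theorem for bounded stationary sequences with summable strong mixing coefficients (Rio [14], Theorem 4.2). Blocks of size two converge to constants by the ergodic theorem. Larger blocks tend to zero.

The class $\mathfrak B_\infty$ is uniformly bounded and equicontinuous. So all these processes are Borel measurable and lie in one separable closed subspace of $\ell^\infty(\mathfrak B_\infty)$. It therefore suffices to show that
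$$\sup_n\mathbb E\sup_f|G_n(f)-G_n^h(f)|^{1/k}\to0\qquad(h\to\infty).$$
The expectation is at most a constant times
$$\sum_j2^{-j\sigma/k}n^{-1/2}\,\mathbb E\|T_j-T_j^h\|_u^{1/k}.$$
By (3.4) and (3.14), the $j$th term is $O(2^{-j(\sigma/k-\delta)})$, uniformly in $n$ and $h$. So we may fix $j$ and take $h\ge j$.

If $p>2$, then $T_j^h=T_j$ for large $h$. If $p\le2$, put $\zeta=\xi_j-\xi_j^h$, so that $\varepsilon_h:=\mathbb E\|\zeta(X_0)\|_2^2\to0$. Replacing the factors in (3.6) one at a time gives
$$\|T_j-T_j^h\|_2\lesssim(Y_j+\sqrt n)^{k-1}\Big(\Big\|\sum_{i=1}^n\zeta(X_i)\Big\|_2+n^{-1/2}\sum_{i=1}^n\|\zeta(X_i)\|_2\Big).$$
By (3.8) and the Cauchy–Schwarz inequality, the last factor has expectation at most a constant times $\sqrt n\,\big(\sum_{i\ge0}(a_i\wedge\varepsilon_h)\big)^{1/2}$. This series tends to zero with $\varepsilon_h$. Hölder's inequality and (3.14) finish the proof of (i).

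(ii) For $k\ge2$, (3.5) and $Y_j\lesssim n$ give
$$\sqrt n\,\mathbb E\Delta_k\lesssim\sum_j2^{-j\sigma}n^{-3/2}\,\mathbb E(Y_j+\sqrt n)^2 .$$
By $Y_j\lesssim n$ and (3.14), the $j$th term is $O(2^{-j(\sigma-\delta)})$ uniformly in $n$. For fixed $j$ it tends to zero. Indeed, $\mathbb EY_j^2=O(n)$ by the case $u=2$ of Lemma 3.3, together with equivalence of norms in finite dimension when $p>2$. Dominated convergence gives $\sqrt n\,\mathbb E\Delta_k\to0$.

By (2.1), the U-process has the same limit as $m\sqrt n\,\mathcal U_n^{(1)}(\pi_1f)$, which converges by (i). The central limit theorem quoted above identifies its finite-dimensional laws. ∎
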